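\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,hyperref}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}[1]{\mathbb{P}\{#1\}}
\newcommand{\One}[1]{\mathbf{1}\{#1\}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\eps}{\epsilon}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\Lt}{\widetilde{\mathcal{L}}}
\newcommand{\Ltn}{\widetilde{\mathcal{L}}_n}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Et}{\widetilde{\mathcal{E}}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Yt}{\widetilde{Y}}
\newcommand{\wh}{\widehat{w}}
\newcommand{\wn}{\widetilde{w}_n}
\newcommand{\ws}{\widetilde{w}_*}
\newcommand{\rb}{\bar\rho}
\DeclareMathOperator{\tr}{tr}

\title{Sharp rates for binary classification with corrupted labels}
\author{Claude}
\date{Autonomous unpublished manuscript}

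\begin{document}
\maketitle

\begin{abstract}
Flipping a few training labels at random regularizes a linear classifier. For $n$ samples in dimension $d$, Lee and Barber proved a bound on the resulting excess surrogate risk which, at the best corruption level, is of order $(d\log n/n)^{1/4}$. We determine the worst-case excess risk of this estimator, up to constants, at every corruption level covered by their theorem. Under the same assumptions and at fixed confidence, flipping roughly $d$ labels gives excess risk $(d/n)^{1/2}\log^{1/4}(n/d)$. No method of fitting a linear classifier, even to clean labels, improves on this by more than a factor of order $\sqrt{\log(n/d)}$. For the logistic loss with Gaussian features and arbitrary labels, still less corruption suffices, and it attains the exact minimax rate, which we show to be $d/n+n^{-1/2}\log^{1/4}n$. Our upper bounds allow the probability of a flip to depend on the data point.
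\end{abstract}

\section{Introduction}

A standard way to predict a label $Y\in\{\pm1\}$ from features $X\in\R^d$ is to minimize a convex loss, averaged over a training sample, among all linear functions of $X$. This method can break down when the signal is strong. If a hyperplane separates the two classes in the sample, for instance, then the logistic loss keeps decreasing as the coefficients grow, and there is no minimizer.

Errors in the recorded labels counteract this problem, because a mislabeled point makes large coefficients expensive. \citet{LB} turned this observation into a risk bound for the classifier that is trained on corrupted labels without any correction. They noted that their bound might be loose, and that the corruption level minimizing it might not minimize the risk. We show that the bound is loose by a polynomial factor even in the worst case, and we find the bound that replaces it.

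\subsection{Setting and notation}

Let $(X_i,Y_i,\Yt_i)$, $i=1,\dots,n$, be independent copies of a triple $(X,Y,\Yt)$, of which only $X$ and $\Yt$ are observed. The distribution of the true label $Y$ given $X$ is arbitrary. The observed label $\Yt\in\{\pm1\}$ satisfies
\[
\rho\le \PP{\Yt\ne Y\mid X,Y}\le\rb\quad\text{almost surely, where }0<\rho\le\rb\le\tfrac12 .
\]
The case $\rho=\rb$ is the \emph{homogeneous noise} model of \citet{LB}.

Given a surrogate loss $\ell:\R\to\R_+$, we write
\[
\Lcal(w)=\E[\ell(YX^\top w)],\qquad \Lt(w)=\E[\ell(\Yt X^\top w)],\qquad \Ltn(w)=\frac1n\sum_{i=1}^n\ell(\Yt_iX_i^\top w)
\]
for the true risk, the corrupted risk, and the corrupted empirical risk. The \emph{corrupted estimator} $\wn$ is any minimizer of $\Ltn$ over $\R^d$, and $\ws$ is any minimizer of $\Lt$. The excess risks are
\[
\Ecal(w)=\Lcal(w)-\inf_{\R^d}\Lcal,\qquad \Et(w)=\Lt(w)-\inf_{\R^d}\Lt .
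\]
We wish to bound $\Ecal(\wn)$. The infimum of $\Lcal$ need not be attained.

Throughout, $\delta\in(0,\frac14]$ is a failure probability, and
\[
s=\log(1/\delta),\qquad \eps=\frac{d+s}{n},\qquad \psi(x)=x\sqrt{\log(e/x)}\quad(0<x\le1).
\]
We always assume $\eps\le1$. The function $\psi$ is increasing and $\psi(x)/x$ is decreasing, so $\psi$ is subadditive. We write $t_+=\max\{t,0\}$ and $t_-=(-t)_+$. The symbols $\lesssim,\gtrsim,\asymp$ hide factors that depend only on the constants in Assumptions~\ref{asm:ell} and~\ref{asm:X} below (and, in the lower bounds, on $\ell(0)$).

\subsection{Summary of questions and results}

How accurate is the corrupted estimator, and how much corruption does it need? For homogeneous noise with $\rho\ge Cd\log n/n$, Theorem~1 of \citet{LB} gives, with probability at least $1-n^{-\alpha}$,
\begin{equation}\label{eqn:LB}
\Ecal(\wn)\le C'\left[\rho^{1/2}+\rho^{-1/2}\sqrt{\frac{d\log n}{n}}\,\right].
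\end{equation}
The right-hand side is smallest when about $\sqrt{nd\log n}$ labels are flipped, and it is then of order $(d\log n/n)^{1/4}$.

Our first result is that {\bf the exponent $1/4$ improves to $1/2$}, with no additional assumptions. Theorem~\ref{thm:main} shows that, for homogeneous noise with $\rho\ge C\eps$,
\begin{equation}\label{eqn:new}
\Ecal(\wn)\lesssim\rho^{1/2}+\rho^{-1/2}\,\eps\sqrt{\log(e/\eps)}
\end{equation}
with probability at least $1-\delta$. The best value of this bound is of order $\eps^{1/2}\log^{1/4}(e/\eps)$. It is reached with about $(d+s)\sqrt{\log(e/\eps)}$ flipped labels, a number that barely grows with $n$.

Second, {\bf the new bound is sharp}. Theorem~\ref{thm:lower} matches~\eqref{eqn:new}, including its logarithm, wherever~\eqref{eqn:LB} applies. It also shows that no estimator of $w$ can improve the exponent $1/2$.

Third, {\bf for logistic regression with Gaussian features, corruption is minimax optimal up to constants}. Without any model for the labels or any bound on the signal strength, Theorems~\ref{thm:gauss} and~\ref{thm:lower} identify the minimax excess risk at confidence $1-\delta$ as
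\begin{equation}\label{eqn:minimax}
\frac dn+\sqrt{\frac sn}\,\log^{1/4}\Big(\frac{en}{s}\Big)
\end{equation}
for all $n\ge C(d+s)$, and show that the corrupted estimator attains it.

\subsection{Prior work}

Work on \emph{label noise} has mostly treated it as an obstacle. \citet{LS} show that homogeneous noise can defeat convex losses, and \citet{NDRT} correct the loss for class-dependent noise. \citet{CFS} and \citet{ZZGS} study uncorrected methods when the noise depends on the features. The closest work to ours is \citet{LB}, whose assumptions we adopt. Under homogeneous noise, the norm bound $\norm{\wn}\lesssim\rho^{-1/2}$ and the approximation error $\rho^{1/2}$ are theirs. So are the comparison of $w$ with $w/2$ and the representation of corruption by random relabeling, which we use to prove these two facts. Our improvement lies in the estimation error. We know of no earlier improvement of~\eqref{eqn:LB} under their assumptions.

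For \emph{general convex losses}, it is a classical principle that a small risk entails small fluctuations; see \citet{BBM} and \citet{SST}. \citet{CLY} bound the excess risk of empirical minimizers of bounded Lipschitz convex losses on the unit ball by $d/n+n^{-1/2}$, up to logarithms. On a ball of radius $\rho^{-1/2}$ the second term becomes $(\rho n)^{-1/2}$, which again leads to the exponent $1/4$. \citet{FCG} and \citet{JAAKK} study misclassification error under anti-concentration, and balance a loss of order $1/\norm w$ near the decision boundary against a loss linear in $\norm w$ on mislabeled points. The same balance underlies our arguments. Our lower bounds use rare mislabeled points, as do \citet{HKL}, and labels flipped in the tails of $X$, as do \citet{DKTZ}.

For \emph{logistic regression with Gaussian features}, \citet{KvdG}, \citet{HM} and \citet{CM} study parameter estimation when the labels follow a probit or logistic model. \citet{CLM} also treat arbitrary labels. Suppose that $\Lcal$ has a minimizer $w_*$, and let $B=\max\{e,\norm{w_*}\}$. For designs satisfying regularity conditions that include a two-dimensional margin condition, their Theorem~4 bounds the excess risk of the maximum likelihood estimator by
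\begin{equation}\label{eqn:CLM}
C\log^4(B)\,\frac{d+Bs}{n}\qquad\text{when}\qquad n\ge C\log^4(B)\,(Bd+B^2s).
\end{equation}
They show that this is sharp for that estimator up to powers of $\log B$. The result relies on curvature of the risk, which may be absent in Theorem~\ref{thm:main}. For Gaussian features, applying~\eqref{eqn:CLM} to the corrupted labels would give our Theorem~\ref{thm:gauss} up to powers of $\log n$. To reach the exact rate~\eqref{eqn:minimax}, we remove the factor $\log^4B$ from the terms in $d$ and reduce it to $\sqrt{\log B}$ in the terms in $s$ (Lemma~\ref{lem:gauss}). Finally, predictors that are not linear can have smaller logistic risk \citep{FKLMS,MG}. Our minimax statements concern estimators that output a vector $w$.

\section{Main results}

\subsection{Intuition: a long minimizer has a small risk}

We start with an informal account. The second term in~\eqref{eqn:LB} is the uniform deviation of $\Ltn$ from $\Lt$ over a ball of radius $\rho^{-1/2}$. Most vectors in this ball have a very large risk and are never chosen by the estimator, so it is enough to control the near-minimizers of $\Lt$.

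Suppose a near-minimizer $w$ has a large norm $r$. Correctly classified points contribute only $O(1/r)$ to its risk, since few of them lie within $1/r$ of the boundary. Misclassified points cannot contribute much more, for otherwise $w/2$ would be markedly better than $w$. The loss at $w$ is therefore a nonnegative variable of size about $r$ at most, with mean $O(1/r)$. Up to a logarithm from the tails of $X$, its variance is $r\cdot O(1/r)=O(1)$, however large $r$ may be. We should thus expect fluctuations of order $\sqrt{d/n}$ in place of $r\sqrt{d/n}$, with the radius entering only through the second-order term $rd/n$ of Bernstein's inequality.

\subsection{Results for general losses and features}

\subsubsection{Theoretical results}

We need one assumption on the loss and one on the features.

\begin{assumption}\label{asm:ell}
The loss $\ell:\R\to\R_+$ is convex, nonincreasing and $L$-Lipschitz. For some $\gamma,J>0$,
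\[
\ell(t)\ge\ell(0)+\gamma|t|\ \text{ for all }t\le0,\qquad \int_0^\infty\ell(t)\,\mathsf{d}t\le J .
\]
\end{assumption}

\noindent The logistic loss $\log(1+e^{-t})$ and the hinge loss $(1-t)_+$ both qualify. The integral condition is weaker than the exponential decay required by \citet{LB}. Note that $\gamma\le L$ and $\ell(0)\le\sqrt{2LJ}$.

\begin{assumption}\label{asm:X}
There are $a_0,a_1,a_2>0$ such that, for every unit vector $u$ and every $t>0$,
\[
\E\big[e^{a_0|X^\top u|^2}\big]\le a_1,\qquad \PP{|X^\top u|\le t}\le a_2t .
\]
\end{assumption}

\noindent \citet{LB} state the second condition as $\E[e^{-t|X^\top u|}]\le a_2/t$. By Markov's inequality, their version implies ours with $ea_2$ in place of $a_2$, and ours implies theirs by integration.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{asm:ell} and~\ref{asm:X}, there are $C,C'$, depending only on the constants in these assumptions, with the following property. If
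\[
\rho\ge C\cdot\frac{d+\log(1/\delta)}{n}=C\eps,
\]
then with probability at least $1-\delta$ the function $\Ltn$ has a minimizer, and every minimizer satisfies
\[
\Lcal(\wn)\le\inf_{w\in\R^d}\Lcal(w)+C'\Big[\rb^{1/2}+\rho^{-1/2}\cdot\eps\sqrt{\log(e/\eps)}\,\Big].
\]
\end{theorem}

To compare this with~\eqref{eqn:LB}, take $\rb=\rho\ge Cd\log n/n$ and $\delta=\min\{n^{-\alpha},\frac14\}$. Then $\psi(\eps)\le\psi(d/n)+\psi(s/n)$ and $\psi(d/n)\le\rho$, so that, with constants now depending on $\alpha$,
\[
\Ecal(\wn)\lesssim\rho^{1/2}+\rho^{-1/2}\cdot\frac{\log^{3/2}n}{n}.
\]
In this range the dimension disappears from the bound altogether. Theorem~\ref{thm:main} also lowers the threshold on $\rho$ from $d\log n/n$ to $(d+\log n)/n$, so it applies when $d$ is a small constant multiple of $n$.

\subsubsection{Proof of Theorem~\ref{thm:main}}

The first lemma makes the intuition above precise. Its slack parameter $\xi$ lets us apply it to empirical distributions as well.

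\begin{lemma}\label{lem:self}
Let Assumption~\ref{asm:ell} hold and set $K=4L/\gamma$. Let $Z$ be an integrable random vector with $\PP{|Z^\top u|\le t}\le a_2t+\xi$ for all unit vectors $u$ and all $t>0$. Write $F(w)=\E[\ell(Z^\top w)]$. Then, for all $w\neq0$,
\begin{align}
\E[\ell(|Z^\top w|)]&\le\frac{a_2J}{\norm w}+\xi\ell(0),\label{eqn:boundary}\\
F(w)&\le K\Big[F(w)-\inf F+\frac{2a_2J}{\norm w}+\xi\ell(0)\Big].\label{eqn:self}
\end{align}
\end{lemma}

\begin{proof}
We have $\ell(x)=\int_x^\infty|\ell'(t)|\,\mathsf{d}t$ and $\int_0^\infty t|\ell'(t)|\,\mathsf{d}t=\int_0^\infty\ell\le J$. Hence
\[
\E[\ell(|Z^\top w|)]=\int_0^\infty|\ell'(t)|\,\PP{|Z^\top w|\le t}\,\mathsf{d}t\le\frac{a_2J}{\norm w}+\xi\ell(0).
\]
Next we claim that, for all $t\in\R$,
\[
\ell(t)\le K\big[\ell(t)-\ell(t/2)+\ell(|t|/2)\big].
\]
For $t\ge0$ this holds because $K\ge1$. For $t<0$, convexity gives $\ell(t)-\ell(t/2)\ge(\ell(t)-\ell(0))/2\ge\gamma|t|/2$, while the Lipschitz property gives $\ell(t)\le\ell(|t|/2)+2L|t|$. This proves the claim. Now put $t=Z^\top w$, take expectations, and use $F(w/2)\ge\inf F$ together with~\eqref{eqn:boundary} at $w/2$.
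\end{proof}

The next two lemmas are proved in the Appendix. One extends the norm and approximation bounds of \citet{LB} to our noise model and our range of $\rho$. The other controls fluctuations over a set of small risk.

\begin{lemma}\label{lem:norm}
Under Assumptions~\ref{asm:ell} and~\ref{asm:X}, there are $C,C_0,C_1\ge1$, depending only on the constants in these assumptions, such that the following hold.
\begin{enumerate}
\item[(i)] $\Lt$ has a minimizer, and all its minimizers have norm at most $C_0\rho^{-1/2}$.
\item[(ii)] If $\rho\ge C\eps$, then with probability at least $1-\delta/2$ the same is true of $\Ltn$.
\item[(iii)] $\Ecal(w)\le2\Et(w)+C_1\rb^{1/2}$ for all $w\in\R^d$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:conc}
Let Assumptions~\ref{asm:ell} and~\ref{asm:X} hold, and write $\Delta=\Ltn-\Lt$. Let $W$ be a nonempty deterministic set on which $\norm w\le r$ and $\Lt(w)\le\lambda$. With probability at least $1-\delta/2$,
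\[
\sup_{w,w'\in W}|\Delta(w)-\Delta(w')|\lesssim\sqrt{r\lambda\,\psi(\eps)}+r\,\psi(\eps).
\]
\end{lemma}

We can now prove the theorem. Write $\Psi=\psi(\eps)$ and $R=C_0\rho^{-1/2}$. For a constant $A\ge1$ to be chosen, define
\[
\beta=A\big(\sqrt\Psi+R\Psi\big),\qquad W=\{w:\norm w\le R,\ \Et(w)\le\beta\}.
\]
The set $W$ is compact and contains $\ws$. Let $r=\max_{w\in W}\norm w$ and $\lambda=\Lt(\ws)+\beta$. Applying~\eqref{eqn:self} with $Z=\Yt X$ and $\xi=0$ at a point $w\in W$ of norm $r$, we get
\[
r\Lt(\ws)\le r\Lt(w)\le KR\beta+2Ka_2J .
\]
Therefore $r\lambda\lesssim1+R\beta$. On the event of Lemma~\ref{lem:conc},
\[
\sup_{w\in W}|\Delta(w)-\Delta(\ws)|\lesssim\sqrt\Psi+\sqrt{R\Psi\beta}+R\Psi\le\frac\beta A+\frac{\beta}{\sqrt A}.
\]
The hidden constant does not depend on $A$, so we can fix $A$ large enough that the supremum is at most $\beta/2$.

Suppose that the event of Lemma~\ref{lem:norm}(ii) holds too, and that some minimizer $\wn$ has $\Et(\wn)>\beta$. The segment from $\ws$ to $\wn$ lies in the ball of radius $R$, so it contains a point $w\in W$ with $\Et(w)=\beta$. By convexity, $\Ltn(w)\le\Ltn(\ws)$. Then
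\[
\beta=\Lt(w)-\Lt(\ws)\le\Delta(\ws)-\Delta(w)\le\beta/2,
\]
which is impossible. Thus, with probability at least $1-\delta$, every minimizer has $\Et(\wn)\le\beta$. Lemma~\ref{lem:norm}(iii) gives
\[
\Ecal(\wn)\lesssim\rb^{1/2}+\sqrt\Psi+\rho^{-1/2}\Psi .
\]
Since $2\sqrt\Psi\le\rho^{1/2}+\rho^{-1/2}\Psi$, the theorem follows.\qed

\subsection{Results for logistic regression with Gaussian features}

With Gaussian features, the logistic risk is strongly curved in the directions orthogonal to $\ws$. Only the length of $\ws$ is hard to estimate, and this is a one-dimensional problem. Consequently much less corruption is needed.

\begin{theorem}\label{thm:gauss}
Let $\ell$ be the logistic loss and let $X\sim\Ncal(0,\Sigma)$ with $\Sigma$ invertible. There are universal constants $C,C'$ such that, if
\[
\rho\ge C\big[(d/n)^2+\psi(s/n)\big],
\]
then with probability at least $1-\delta$ the function $\Ltn$ has a minimizer, and every minimizer satisfies $\Ecal(\wn)\le C'\rb^{1/2}$.
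\end{theorem}

Homogeneous noise at the smallest permitted level gives the rate~\eqref{eqn:minimax}. This level depends only on $n$, $d$ and $\delta$. At fixed confidence it amounts to about $d^2/n+\sqrt{\log n}$ flipped labels. The theorem rests on the following sharpening of~\eqref{eqn:CLM} for Gaussian features, proved in the Appendix.

\begin{lemma}\label{lem:gauss}
Let $\ell$ be the logistic loss and $X\sim\Ncal(0,\mathbf I_d)$. Let $\Yt$ have any conditional distribution given $X$ for which $\Lt$ has a minimizer $\ws$. Set
\[
B=\max\{1,\norm{\ws}\},\qquad \zeta=\frac sn\sqrt{\log(eB)}.
\]
There is a universal $c>0$ such that, if $Bd/n+B^2\zeta\le c$, then with probability at least $1-\delta$ the function $\Ltn$ has a minimizer, and every minimizer satisfies
\[
\norm{\wn}\le2B,\qquad \Et(\wn)\lesssim d/n+B\zeta .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
After a linear change of variables, $\Sigma=\mathbf I_d$. Lemma~\ref{lem:norm}(i) gives $B\le C_0\rho^{-1/2}$. For $C\ge1$ we have $\rho\ge s/n$, so $\log(eB)\lesssim\log(en/s)$ and $\zeta\lesssim\psi(s/n)\le\rho/C$. Also $d/n\le(\rho/C)^{1/2}$. Hence $Bd/n+B^2\zeta\lesssim C^{-1/2}$, and Lemma~\ref{lem:gauss} applies once $C$ is large. It yields $\Et(\wn)\lesssim\rho^{1/2}$, and Lemma~\ref{lem:norm}(iii) finishes the proof.
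\end{proof}

\section{Lower bounds}

We now ask whether these rates could be improved, either by a better analysis or by a better estimator. Let $\mathcal P$ be the set of distributions of $(X,Y)$ that satisfy Assumption~\ref{asm:X} with $(a_0,a_1,a_2)=(\frac18,3,7)$. Let $\mathcal G\subset\mathcal P$ consist of those with $X\sim\Ncal(0,\mathbf I_d)$. An \emph{estimator} $\wh$ is any function, possibly randomized, from the clean sample $(X_i,Y_i)_{i\le n}$ to $\R^d$. We exclude the trivial case $\ell(0)=0$, in which $w=0$ is always optimal.

\begin{theorem}\label{thm:lower}
Let Assumption~\ref{asm:ell} hold with $\ell(0)>0$. There are $c,C>0$, depending only on $\ell$, such that the following hold.
\begin{enumerate}
\item[(a)] Let the noise be homogeneous, with $\rho\ge\max\{C\eps,\psi(d/n)\}$. For some distribution in $\mathcal G$, with probability greater than $\delta$, minimizers of $\Ltn$ exist and all satisfy
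\[
\Ecal(\wn)\ge c\big[\rho^{1/2}+\rho^{-1/2}\psi(\eps)\big].
\]
For the logistic loss and any $\rho$ allowed in Theorem~\ref{thm:gauss}, the same statement holds with right-hand side $c\rho^{1/2}$.
\item[(b)] For every estimator there is a distribution in $\mathcal G$ under which, with probability greater than $\delta$,
\[
\Ecal(\wh)\ge c\sqrt{\psi(s/n)}.
\]
For the logistic loss, the right-hand side can be replaced by $c[d/n+\sqrt{\psi(s/n)}]$.
\item[(c)] For every estimator there is a distribution in $\mathcal P$ under which, with probability greater than $\delta$,
\[
\Ecal(\wh)\ge c\sqrt{d/n}\,\log^{-1/4}(en/d).
\]
\end{enumerate}
\end{theorem}

Part (a) covers the whole range of~\eqref{eqn:LB}. In particular, the level $\rho\asymp(d\log n/n)^{1/2}$ suggested by~\eqref{eqn:LB} really does cost $(d\log n/n)^{1/4}$, so the faster rate requires flipping fewer labels. Part (b) shows that~\eqref{eqn:minimax} is the minimax rate over $\mathcal G$ for the logistic loss. It also shows that, for every loss considered here, the rate $\sqrt{\psi(\eps)}$ of Theorem~\ref{thm:main} is minimax over $\mathcal P$ when $d\lesssim s$. For larger $d$, part (c) shows that this rate is minimax up to a factor of order $\sqrt{\log(en/d)}$. It follows that Theorem~\ref{thm:gauss} does not extend to all of $\mathcal P$.

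\section{Discussion}

The amount of corruption needed to regularize a linear classifier is governed by the dimension and the confidence level, and hardly at all by the sample size. The reason is that the norm of a near-minimizer and its risk cannot both be large. With the right amount of corruption, plain empirical risk minimization is minimax optimal or nearly so. The noise need not be homogeneous, since the rates are unchanged as long as $\rb\lesssim\rho$.

Two questions remain open. First, when $d\gg\log(1/\delta)$, our bounds on the minimax risk over $\mathcal P$ differ by a factor of up to $\sqrt{\log(en/d)}$. Relatedly, we have not shown that Theorem~\ref{thm:main} is sharp in the narrow window $C\eps\le\rho<\psi(d/n)$, which lies below the range of~\eqref{eqn:LB}. Second, our results concern the surrogate risk, and the best corruption level for the misclassification rate may be different.

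\begin{thebibliography}{99}

\bibitem[Bartlett et~al.(2005)]{BBM}
P.~Bartlett, O.~Bousquet and S.~Mendelson. Local Rademacher complexities. \emph{Annals of Statistics}, 33, 2005.

\bibitem[Boucheron et~al.(2013)]{BLM}
S.~Boucheron, G.~Lugosi and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem[Cannings et~al.(2020)]{CFS}
T.~Cannings, Y.~Fan and R.~Samworth. Classification with imperfect training labels. \emph{Biometrika}, 107, 2020.

\bibitem[Carmon et~al.(2023)]{CLY}
D.~Carmon, R.~Livni and A.~Yehudayoff. The sample complexity of ERMs in stochastic convex optimization. arXiv:2311.05398, 2023.

\bibitem[Chardon et~al.(2024)]{CLM}
H.~Chardon, M.~Lerasle and J.~Mourtada. Finite-sample performance of the maximum likelihood estimator in logistic regression. arXiv:2411.02137, 2024 (version of February 2026).

\bibitem[Chen and Mazumdar(2026)]{CM}
J.~Chen and A.~Mazumdar. Minimax optimal estimator and improved error rate for the MLE in logistic regression with Gaussian design. arXiv:2608.17260, 2026.

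\bibitem[Diakonikolas et~al.(2020)]{DKTZ}
I.~Diakonikolas, V.~Kontonis, C.~Tzamos and N.~Zarifis. Non-convex SGD learns halfspaces with adversarial label noise. \emph{NeurIPS}, 2020.

\bibitem[Foster et~al.(2018)]{FKLMS}
D.~Foster, S.~Kale, H.~Luo, M.~Mohri and K.~Sridharan. Logistic regression: the importance of being improper. \emph{COLT}, 2018.

\bibitem[Frei et~al.(2021)]{FCG}
S.~Frei, Y.~Cao and Q.~Gu. Agnostic learning of halfspaces with gradient descent via soft margins. \emph{ICML}, 2021.

\bibitem[Hazan et~al.(2014)]{HKL}
E.~Hazan, T.~Koren and K.~Levy. Logistic regression: tight bounds for stochastic and online optimization. \emph{COLT}, 2014.

\bibitem[Hsu and Mazumdar(2024)]{HM}
D.~Hsu and A.~Mazumdar. On the sample complexity of parameter estimation in logistic regression with normal design. \emph{COLT}, 2024.

\bibitem[Ji et~al.(2022)]{JAAKK}
Z.~Ji, K.~Ahn, P.~Awasthi, S.~Kale and S.~Karp. Agnostic learnability of halfspaces via logistic loss. \emph{ICML}, 2022.

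\bibitem[Koltchinskii and Mendelson(2015)]{KM}
V.~Koltchinskii and S.~Mendelson. Bounding the smallest singular value of a random matrix without concentration. \emph{International Mathematics Research Notices}, 2015.

\bibitem[Kuchelmeister and van~de Geer(2023)]{KvdG}
F.~Kuchelmeister and S.~van~de Geer. Finite sample rates for logistic regression with small noise or few samples. arXiv:2305.15991, 2023.

\bibitem[Lee and Barber(2022)]{LB}
Y.~Lee and R.~F. Barber. Binary classification with corrupted labels. \emph{Electronic Journal of Statistics}, 16:1367--1392, 2022. Theorem numbers refer to arXiv:2106.09136.

\bibitem[Long and Servedio(2010)]{LS}
P.~Long and R.~Servedio. Random classification noise defeats all convex potential boosters. \emph{Machine Learning}, 78, 2010.

\bibitem[Mourtada and Ga\"iffas(2022)]{MG}
J.~Mourtada and S.~Ga\"iffas. An improper estimator with optimal excess risk in misspecified density estimation and logistic regression. \emph{Journal of Machine Learning Research}, 23, 2022.

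\bibitem[Natarajan et~al.(2013)]{NDRT}
N.~Natarajan, I.~Dhillon, P.~Ravikumar and A.~Tewari. Learning with noisy labels. \emph{NeurIPS}, 2013.

\bibitem[Srebro et~al.(2010)]{SST}
N.~Srebro, K.~Sridharan and A.~Tewari. Smoothness, low noise and fast rates. \emph{NeurIPS}, 2010.

\bibitem[Vershynin(2018)]{V}
R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\bibitem[Zhu et~al.(2024)]{ZZGS}
Y.~Zhu, J.~Zhang, A.~Gangrade and C.~Scott. Label noise: ignorance is bliss. \emph{NeurIPS}, 2024.

\end{thebibliography}

\appendix

\section{Additional proofs}

We write $\E_n$ for the sample average, and use three standard inequalities.
\begin{itemize}
\item \emph{Bernstein's inequality} \citep[Theorem 2.10]{BLM}. If $\E|g|^m\le\frac{m!}{2}\nu b^{m-2}$ for all integers $m\ge2$, then $|\E_ng-\E g|\le\sqrt{2\nu x/n}+bx/n$ with probability at least $1-2e^{-x}$.
\item \emph{The VC inequality} (\citealp[Theorem 8.3.23]{V}, combined with the bounded differences inequality). Take $N$ i.i.d.\ points in $\R^d$. With probability at least $1-e^{-x}$, the empirical frequency of every halfspace and of every slab $\{z:|z^\top w|\le t\}$ is within $C\sqrt{(d+x)/N}$ of its probability, where $C$ is universal.
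\item \emph{Chernoff's bound.} A binomial variable with mean $\mu$ is at least $\mu/2$ with probability at least $1-e^{-\mu/8}$.
\end{itemize}

\subsection{Proof of Lemma~\ref{lem:norm}}

Since $\PP{\Yt=1\mid X}\in[\rho,1-\rho]$, we can generate $(X,\Yt)$ so that, with probability $2\rho$ and independently of $X$, the point is \emph{relabeled}, meaning that $\Yt$ is an independent uniform sign. By Assumption~\ref{asm:X}, for each unit vector $u$, a relabeled point satisfies
\begin{equation}\label{eqn:wrong}
\Yt X^\top u<-1/(2a_2)
\end{equation}
with probability at least $\frac14$. Hence $\Lt(w)\ge\gamma\rho\norm w/(4a_2)$ for all $w$, and the continuous function $\Lt$ attains its infimum. At a nonzero minimizer, \eqref{eqn:self} gives $\Lt(\ws)\le2Ka_2J/\norm{\ws}$. These two bounds prove (i).

For (ii), let $N$ be the number of relabeled sample points. If $\rho n\ge C(d+s)$ with $C$ large, then each of the following three steps fails with probability at most $\delta/6$. First, $N\ge\rho n$ by Chernoff's bound. Second, given the set of relabeled indices and $N\ge\rho n$, the VC inequality shows that for every $u$ at least $N/8$ points satisfy~\eqref{eqn:wrong}. Third, by the VC inequality for the full sample, the empirical distribution of $\Yt X$ satisfies the hypothesis of Lemma~\ref{lem:self} with $\xi\lesssim\sqrt\eps\le\sqrt\rho$.

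The first two steps give $\Ltn(w)\ge\gamma\rho\norm w/(16a_2)$ for all $w$, so a minimizer exists. At a nonzero minimizer, \eqref{eqn:self} applied to the empirical distribution gives
\[
\rho\norm{\wn}\lesssim\frac1{\norm{\wn}}+\sqrt\rho .
\]
Thus $y=\sqrt\rho\,\norm{\wn}$ satisfies $y\lesssim1/y+1$, and so $y\lesssim1$.

For (iii), fix $w$ and let $w'$ be its projection onto the ball of radius $\rb^{-1/2}$. Suppose $w'\ne w$. Where $YX^\top w\le0$, the loss at $w'$ is at most the loss at $w$, and elsewhere it equals $\ell(|X^\top w'|)$. So~\eqref{eqn:boundary} gives $\Lcal(w')\le\Lcal(w)+a_2J\rb^{1/2}$, which also holds if $w'=w$. Moreover, $|\ell(t)-\ell(-t)|\le2L|t|$ and $\E|X^\top u|\le\sqrt{a_1/a_0}$ for unit $u$, so
\[
\Lt(w')\le\Lcal(w')+2L\rb\,\E|X^\top w'|\le\Lcal(w')+2L\sqrt{a_1/a_0}\;\rb^{1/2}.
\]
Taking the infimum over $w$ yields $\inf\Lt-\inf\Lcal\lesssim\rb^{1/2}$. Finally, $\Lt\ge(1-\rb)\Lcal$ and $\inf\Lcal\le\ell(0)$, so for every $w$,
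\[
\tfrac12\Ecal(w)\le(1-\rb)\Ecal(w)\le\Et(w)+\big(\inf\Lt-\inf\Lcal\big)+\rb\,\ell(0).
\]
This proves (iii).\qed

\subsection{Proof of Lemma~\ref{lem:conc}}

We begin with a bound for a single function.

\begin{lemma}\label{lem:one}
Let Assumption~\ref{asm:X} hold. Suppose $g=g(X,\Yt)$ satisfies $\E|g|\le\lambda$ and $|g|\le\tau|X^\top u|$ for some unit vector $u$. Fix $p\in(0,1]$ and $x>0$, and let $T=\sqrt{\log(e/p)}$. With probability at least $1-2e^{-x}$,
\[
|\E_ng-\E g|\lesssim\sqrt{\frac{(\lambda\tau T+p\tau^2)\,x}{n}}+\frac{\tau Tx}{n}.
\]
\end{lemma}

\begin{proof}
Let $V=|X^\top u|$ and $T'=T\sqrt{2/a_0}$. For integers $m\ge2$,
\[
V^m\le m!\,a_0^{-m/2}e^{\sqrt{a_0}V}\le m!\,a_0^{-m/2}e^{(1+a_0V^2)/2},\qquad \One{V>T'}\le\frac pe\,e^{a_0V^2/2}.
\]
Splitting according to whether $V\le T'$, and using $a_0^{-1/2}\le T'$, we obtain
\[
\E|g|^m\le\lambda(\tau T')^{m-1}+pa_1\,m!\,\tau^ma_0^{-m/2}\le\frac{m!}2\Big(\lambda\tau T'+\frac{2pa_1\tau^2}{a_0}\Big)(\tau T')^{m-2}.
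\]
Now apply Bernstein's inequality.
\end{proof}

We chain this bound along nets that lie inside $W$, so that every increment has a small first moment. We may assume $r>0$. For $k\ge0$, let $W_k$ be a maximal subset of $W$ with pairwise distances greater than $2^{1-k}r$. Then $W_0$ is a single point $w_0$, and a volume comparison gives $|W_k|\le(1+2^k)^d\le4^{kd}$ for $k\ge1$. To each $w\in W_k$ with $k\ge1$, assign a parent $w'\in W_{k-1}$ with $\norm{w-w'}\le2^{2-k}r$.

The increment $g=\ell(\Yt X^\top w)-\ell(\Yt X^\top w')$ has $\E|g|\le2\lambda$, because $\ell\ge0$. It also has $|g|\le L2^{2-k}r|X^\top u|$ for a unit vector $u$. Lemma~\ref{lem:one} with $p=\eps$ and $x=4k(d+s)$ gives
\[
|\Delta(w)-\Delta(w')|\lesssim k\Big(\sqrt{2^{-k}r\lambda\psi(\eps)}+2^{-k}r\psi(\eps)\Big).
\]
The probability that this fails for some $k\ge1$ and some $w\in W_k$ is at most
\[
2\delta\sum_{k\ge1}(4e^{-4})^{kd}\le\delta/2 .
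\]
Summing along the chain of parents, and using $\sum_kk2^{-k/2}<\infty$, we get $|\Delta(w)-\Delta(w_0)|\lesssim\sqrt{r\lambda\psi(\eps)}+r\psi(\eps)$ on $\bigcup_kW_k$. This set is dense in $W$ and $\Delta$ is continuous, so the lemma follows.\qed

\subsection{Proof of Lemma~\ref{lem:gauss}}

As in \citet{CLM}, we compare the empirical gradient with the curvature, in a norm that rescales the direction of $\ws$. In place of their Hessian bounds, we bound the nonnegative Taylor remainder from below, as \citet{CLY} do, using the small-ball method of \citet{KM}.

Rotate so that $\ws=\norm{\ws}e_1$. Write $v=(v_1,v')$ and $X=(X^{(1)},X')$, and define $|v|_B=\max\{|v_1|/B,\norm{v'}\}$. Let
\begin{gather*}
Z=\Yt X,\qquad U=\ell'(Z^\top\ws)Z,\qquad \bar U=\E_nU,\\
D_v(x)=\ell(x^\top\ws+x^\top v)-\ell(x^\top\ws)-\ell'(x^\top\ws)\,x^\top v\ge0 .
\end{gather*}
The identity $\ell(-t)=\ell(t)+t$ shows that $D_v(-x)=D_v(x)$, and optimality of $\ws$ gives $\E U=0$. Therefore
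\begin{equation}\label{eqn:expand}
\Et(\ws+v)=\E D_v(X),\qquad \Ltn(\ws+v)-\Ltn(\ws)=\bar U^\top v+\E_nD_v(X).
\end{equation}
We will use $\frac14e^{-|t|}\le\ell''(t)\le e^{-|t|}$ and $|\ell'(t)|\le\min\{1,\ell(t)\}$. We also have
\begin{equation}\label{eqn:smallrisk}
\Lt(\ws)\lesssim1/B,
\end{equation}
by~\eqref{eqn:self} if $B>1$, and because $\Lt(\ws)\le\log2$ if $B=1$.

\paragraph{Curvature.}
Let $|v|_B\le\frac12$. If $B>1$, then on the segment from $X^\top\ws$ to $X^\top(\ws+v)$ we have $\ell''\le e^{-B|X^{(1)}|/2}e^{|X'^\top v'|}$. By independence of $X^{(1)}$ and $X'$,
\begin{align}
\E D_v(X)&\le\E\Big[\big((v_1X^{(1)})^2+(X'^\top v')^2\big)e^{-B|X^{(1)}|/2}e^{|X'^\top v'|}\Big]\notag\\
&\lesssim\frac{v_1^2}{B^3}+\frac{\norm{v'}^2}{B}\lesssim\frac{|v|_B^2}{B}.\label{eqn:curv_up}
\end{align}
If $B=1$, the final bound follows from $\ell''\le1$.

For a lower bound, let $S=\{x:|x^\top e_1|\le1/B\}$, so that $\PP{X\in S}\ge2/(5B)$. Given $X\in S$, the density of $X^{(1)}$ is at most $\sqrt eB/2\le B$, and $X'$ is still an independent standard Gaussian vector. For $v\ne0$, the conditional density of $X^\top v$ is then at most $\min\{B/|v_1|,1/\norm{v'}\}=1/|v|_B$. Hence
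\[
\PP{|X^\top v|>|v|_B/4\mid X\in S}\ge\tfrac12 .
\]
If $x\in S$ and $|x^\top v|>|v|_B/4$, then $D_v(x)\gtrsim\min\{|v|_B,1\}^2$, because $|x^\top\ws|\le1$ and $\ell''\ge e^{-2}/4$ on $[-2,2]$.

Our hypothesis implies $n/B\ge(d+s)/c$. For small $c$, we apply Chernoff's bound and then the VC inequality to the sample points in $S$. With probability at least $1-\delta/2$, there are at least $n/(5B)$ such points, and for every $v\neq0$ at least a quarter of them have $|X_i^\top v|>|v|_B/4$. So, for a universal $c_*>0$ and all $v$,
\begin{equation}\label{eqn:curv_low}
\E D_v(X)\ge\frac{c_*}{B}\min\{|v|_B,1\}^2,\qquad \E_nD_v(X)\ge\frac{c_*}{B}\min\{|v|_B,1\}^2 .
\end{equation}
The first inequality needs no condition on $n$, and the second holds on the event just described.

\paragraph{The gradient along $\ws$.}
Suppose $B>1$, and let $g=U^\top\ws$, so that $\E_ng=B\bar U_1$ and $|g|\le B|X^{(1)}|$. We have $(t\ell'(t))_+\le t_-\le\ell(t)$ and $\E g=0$. Thus $\E|g|=2\E g_+\lesssim1/B$ by~\eqref{eqn:smallrisk}. Lemma~\ref{lem:one} with $\tau=B$, $p=B^{-2}$ and $x=\log(8/\delta)$ shows that, with probability at least $1-\delta/4$,
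\begin{equation}\label{eqn:radial}
B|\bar U_1|\lesssim\sqrt\zeta+B\zeta\lesssim\sqrt\zeta ,
\end{equation}
where we used $B^2\zeta\le c\le1$. If $B=1$, we will simply use $|\bar U_1|\le\norm{\bar U}$.

\paragraph{The norm of the gradient.}
Let $G\sim\Ncal(0,\mathbf I_d)$ be independent of the data, and set $H(x)=\norm x^2\One{\norm x^2>4d}$. Then
\[
\E e^{H(G)/8}\le1+\E e^{\norm G^2/4-d/2}=1+(2/e)^{d/2}\le2 .
\]
In particular, $\E H(X)\le8\log2$. The matrix $M=\E[UU^\top]$ satisfies $M\preceq\mathbf I_d$, and by~\eqref{eqn:smallrisk},
\[
\tr M\le4d\,\E|\ell'(Z^\top\ws)|+\E H(X)\lesssim d/B+1 .
\]
Next, for a universal $C_2\ge2$ and all $\theta\in\R^d$,
\[
\log\E e^{\theta^\top U}\le\theta^\top M\theta+C_2\min\{\norm\theta^4,\norm\theta^2\}.
\]
For $\norm\theta\le1$, this follows from $e^y\le1+y+y^2+y^4e^{|y|}$ and $|\theta^\top U|\le|\theta^\top X|$. For $\norm\theta>1$, it follows from $\E e^{|\theta^\top X|}\le2e^{\norm\theta^2/2}$.

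Put $b=1/(16C_2)$ and $\theta=\sqrt{b/n}\,G$. Then $nC_2\min\{\norm\theta^4,\norm\theta^2\}\le d^2/n+H(G)/16$. Integrating $e^{n\theta^\top\bar U}$ over $G$ and the data in both orders gives
\[
\E e^{bn\norm{\bar U}^2/2}\le e^{d^2/n}\,\E e^{bG^\top MG+H(G)/16}\le\sqrt2\,e^{d^2/n+2b\tr M}.
\]
The last step uses the Cauchy--Schwarz inequality and $\E e^{2bG^\top MG}=\det(\mathbf I_d-4bM)^{-1/2}\le e^{4b\tr M}$. By Markov's inequality and $Bd/n\le1$, with probability at least $1-\delta/4$,
\begin{equation}\label{eqn:gradnorm}
\norm{\bar U}^2\lesssim\frac{d/B+d^2/n+s}{n}\lesssim\frac d{nB}+\zeta .
\end{equation}

\paragraph{Conclusion.}
Let $\Gamma=B|\bar U_1|+\norm{\bar U}$, so that $|\bar U^\top v|\le\Gamma|v|_B$. With probability at least $1-\delta$ all the events above hold, and then~\eqref{eqn:radial} and~\eqref{eqn:gradnorm} give $\Gamma^2\lesssim d/(nB)+\zeta$. Hence $B^2\Gamma^2\lesssim c$, and $y:=B\Gamma/c_*\le\frac12$ if $c$ is small.

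By~\eqref{eqn:expand} and~\eqref{eqn:curv_low}, we have $\Ltn(\ws+v)>\Ltn(\ws)$ whenever $y<|v|_B\le1$. Convexity extends this to all $|v|_B>y$. So minimizers exist, and each satisfies $|\wn-\ws|_B\le y\le\frac12$. This implies $\norm{\wn}\le2B$. Finally, \eqref{eqn:curv_up} gives $\Et(\wn)\lesssim B\Gamma^2\lesssim d/n+B\zeta$.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Let $t_0=\ell(0)/(2L)$, so that $\ell(t)\ge\ell(0)/2$ for all $t\le t_0$. From $\ell(t)\le\ell(|t|)+2Lt_-$ and~\eqref{eqn:boundary}, every distribution in $\mathcal P$ satisfies
\begin{equation}\label{eqn:oracle}
\Lcal(w)\le\frac{7J}{\norm w}+2L\,\E[(YX^\top w)_-].
\end{equation}
For the terms involving $d$, we use a standard form of Fano's argument.

\begin{lemma}\label{lem:fano}
Let $\Theta=\{\pm A/\sqrt m\}^m$. Suppose that distributions $Q$ and $(Q_\theta)_{\theta\in\Theta}$ satisfy $\mathrm{KL}(Q_\theta\|Q)\le\Lambda$ for all $\theta$. For every statistic $\widehat v\in\R^m$, possibly randomized, and every $t>0$, there is $\theta\in\Theta$ with
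\[
Q_\theta\{\theta^\top\widehat v>t\norm{\widehat v}\}\le\frac{2A^2(\Lambda+\log2)}{mt^2}.
\]
\end{lemma}

\begin{proof}
Draw $\theta$ uniformly from $\Theta$. Let $q$ be the probability of the event when the data come from $Q_\theta$, and $q_0$ its probability when they come from $Q$, independently of $\theta$. Hoeffding's inequality gives $q_0\le e^{-mt^2/(2A^2)}$, and the data processing inequality gives $q\log(1/q_0)-\log2\le\Lambda$. The bound therefore holds on average over $\theta$.
\end{proof}

\paragraph{Two Gaussian distributions.}
Let $X\sim\Ncal(0,\mathbf I_d)$, with first coordinate $X^{(1)}$. Set $p=s/(4n)\le\frac14$ and choose $T$ with $\PP{|X^{(1)}|>T}=p$. Under $P_0$, let $Y=\mathrm{sign}(X^{(1)})$. Under $P_1$, reverse this label when $|X^{(1)}|>T$. Denote the two excess risks by $\Ecal_0$ and $\Ecal_1$. Since $T\gtrsim\sqrt{\log(e/p)}$, the quantity
\[
h=\E\big[|X^{(1)}|\One{|X^{(1)}|>T}\big]
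\]
satisfies $\psi(s/n)\lesssim h\le1$. Write $\phi(w)=1+(w_1)_+$.

Under $P_0$, the infimum of the risk is zero by~\eqref{eqn:oracle}. Jensen's inequality, applied conditionally on $X^{(1)}$, gives
\begin{equation}\label{eqn:P0}
\Ecal_0(w)\ge\E[\ell(w_1|X^{(1)}|)]\ge\frac{\ell(0)}2\,\PP{|X^{(1)}|\le t_0/\phi(w)}\gtrsim\frac1{\phi(w)} .
\end{equation}
Under $P_1$, Jensen's inequality gives $\Lcal(w)\ge\gamma h(w_1)_+$, while~\eqref{eqn:oracle} at $h^{-1/2}e_1$ gives $\inf\Lcal\lesssim\sqrt h$. Since $h\le\sqrt h$, it follows that $\Ecal_1(w)\ge\gamma h\phi(w)-C_3\sqrt h$ for a constant $C_3>0$. With $\phi_*=2C_3/(\gamma\sqrt h)$, we obtain
\begin{equation}\label{eqn:P1}
\Ecal_1(w)\ge\gamma h\phi(w)/2\qquad\text{whenever }\phi(w)\ge\phi_* .
\end{equation}
Let $\Omega$ be the event that no sample point has $|X^{(1)}|>T$. The two distributions of the sample coincide on $\Omega$, and $\mathbb P(\Omega)=(1-p)^n>e^{-2pn}=\sqrt\delta\ge2\delta$.

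\paragraph{Proof of (a).}
Under $P_0$, Lemma~\ref{lem:norm}(ii) gives $\phi(\wn)\lesssim\rho^{-1/2}$ with probability at least $1-\delta>\delta$. Then $\Ecal_0(\wn)\gtrsim\rho^{1/2}$ by~\eqref{eqn:P0}. In the setting of Theorem~\ref{thm:gauss}, the norm bound of Lemma~\ref{lem:gauss} gives the same conclusion, which proves the second statement.

For the first statement, condition on $\Omega$. The sample is then i.i.d.\ from $P_0$ conditioned on $|X^{(1)}|\le T$. This distribution lies in $\mathcal P$, as its density relative to $P_0$ is at most $\frac43$. It also satisfies~\eqref{eqn:P0}, because the conditioning only increases $\PP{|X^{(1)}|\le t}$. Apply Theorem~\ref{thm:main} to it with failure probability $\frac14$, noting that $(d+\log4)/n\le\eps$ and
\[
\psi\big((d+\log4)/n\big)\le3\psi(d/n)\le3\rho .
\]
With conditional probability at least $\frac34$, minimizers exist and all have excess risk $\lesssim\rho^{1/2}$ for the conditioned distribution. They therefore satisfy $\phi(\wn)\ge c_1\rho^{-1/2}$ for a constant $c_1>0$. This event has $P_1$-probability at least $\frac34\cdot2\delta>\delta$.

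If $c_1\rho^{-1/2}\ge\phi_*$, then $\rho\lesssim h$, and~\eqref{eqn:P1} gives $\Ecal_1(\wn)\gtrsim\rho^{-1/2}h\gtrsim\rho^{-1/2}(\rho+h)$. Otherwise $h\lesssim\rho$, and the bound under $P_0$ gives $\Ecal_0(\wn)\gtrsim\rho^{-1/2}(\rho+h)$. Since $\psi(\eps)\le\psi(d/n)+\psi(s/n)\lesssim\rho+h$, part (a) follows.

\paragraph{Proof of (b).}
If $P_0\{\phi(\wh)<\phi_*\}>\delta$, then $\Ecal_0(\wh)\gtrsim\sqrt h$ with probability greater than $\delta$, by~\eqref{eqn:P0}. If not, then $P_1\{\phi(\wh)\ge\phi_*\}\ge\mathbb P(\Omega)-\delta>\delta$, and on this event $\Ecal_1(\wh)\gtrsim\sqrt h$ by~\eqref{eqn:P1}. This proves the first statement.

For the logistic loss it remains to prove a lower bound of order $d/n$. For $d\le22$ this follows from the first statement, so let $d\ge23$. Take $m=d$ and $A^2=d/(4n)$. Let $Q_\theta$ be the distribution of a sample with Gaussian features and $\PP{Y=1\mid X}=1/(1+e^{-X^\top\theta})$. Since $\ell''\le\frac14$, we have $\mathrm{KL}(Q_\theta\|Q_0)\le nA^2/8=d/32$.

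By Lemma~\ref{lem:fano} with $t=A/2$, for some $\theta$ we have $\theta^\top\wh\le A\norm{\wh}/2$ with probability at least $\frac34-\frac{8\log2}{d}\ge\frac12$. On this event,
\[
\norm{\wh-\theta}^2\ge\norm{\wh}^2-A\norm{\wh}+A^2\ge\tfrac34A^2 .
\]
The risk is minimized at $\theta$, and $\norm\theta=A\le1$. The first inequality in~\eqref{eqn:curv_low}, with $\Yt=Y$ and $B=1$, now gives $\Ecal(\wh)\gtrsim A^2\asymp d/n$.

\paragraph{Proof of (c).}
Let $c_2=\min\{\ell(0)/4,\gamma t_0/7\}$. Fix $A$, depending only on $\ell$, with
\[
A^2\ge32,\qquad (7J+4L)e^{-A^2/32}\le c_2/2 .
\]
Put $m=d-1$. If $m<6A^2$, the claim follows from (b), so assume $m\ge6A^2$. Define
\[
p=e^{-A^2}\frac mn,\qquad b=\frac1{\sqrt{\log(1/p)}},\qquad \kappa=\sqrt{pb}\asymp\sqrt{\frac dn}\,\log^{-1/4}\Big(\frac{en}d\Big).
\]
For $\theta\in\{\pm A/\sqrt m\}^m$ and $G\sim\Ncal(0,\mathbf I_m)$, let $Z$ be the mixture
\[
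Z=\begin{cases}(1,G),&\text{with probability }1-\kappa-p,\\ \kappa\cdot(1,G),&\text{with probability }\kappa,\\ (-b,\,G+\theta),&\text{with probability }p.\end{cases}
\]
Let $Y$ be an independent uniform sign and $X=YZ$, so that $YX=Z$. The second component penalizes short vectors $w$. The third penalizes long ones, unless they are correlated with $\theta$.

\emph{The distribution lies in $\mathcal P$.} If $V\sim\Ncal(\mu,\sigma^2)$ with $\sigma\le1$, then
\[
\E e^{V^2/8}\le\sqrt2\,e^{\mu^2/4},\qquad \PP{|V|\le t}\le\frac{2t}{\max\{|\mu|,\sigma\}}.
\]
The first bound follows from $V^2\le2\mu^2+2(V-\mu)^2$. The second is immediate if $\sigma\ge|\mu|$ or $t\ge|\mu|/2$. Otherwise it holds because the density of $V$ on $[-t,t]$ is at most $\sup_{\sigma>0}e^{-\mu^2/(8\sigma^2)}/(\sigma\sqrt{2\pi})\le1/|\mu|$.

For a unit vector $u=(u_1,u')$, the first component of $Z^\top u$ has $\mu=u_1$ and $\sigma=\norm{u'}$, and the second is $\kappa$ times the first. The third has $\mu=-bu_1+\theta^\top u'$ and $\sigma=\norm{u'}$, so that $\mu^2\le1+A^2$ and $b\le b|u_1|+b\sigma\le(A+2)\max\{|\mu|,\sigma\}$. Using $p\le e^{-A^2}$ and $p/b\le\sqrt p$, we get
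\begin{align*}
\E e^{(Z^\top u)^2/8}&\le\sqrt2\,e^{1/4}\big(1+pe^{A^2/4}\big)\le3,\\
\PP{|Z^\top u|\le t}&\le3t+\kappa\cdot\frac{3t}\kappa+\frac{2(A+2)p}{b}\,t\le7t .
\end{align*}

\emph{Knowing $\theta$ gives a small risk.} Take $w=w_1\cdot(1,\,2b\theta/A^2)$ with $w_1=e^{A^2/32}/\kappa$. With $g\sim\Ncal(0,1)$, the three components of $Z^\top w$ are distributed as
\[
w_1(1+2bg/A),\qquad \kappa w_1(1+2bg/A),\qquad bw_1(1+2g/A).
\]
Since $\E[(1+g/y)_-]\le e^{-y^2/2}$ for $y\ge1$,
\[
\E[(Z^\top w)_-]\le w_1\big(p^{A^2/8}+pb\,e^{-A^2/8}\big)\le2w_1\kappa^2e^{-A^2/16}.
\]
Here we used $p^{A^2/8}\le p^2e^{-A^2/16}$ and $p\le b$. By~\eqref{eqn:oracle},
\[
\inf\Lcal\le(7J+4L)e^{-A^2/32}\kappa\le c_2\kappa/2 .
\]

\emph{Missing $\theta$ gives a large risk.} Let $w=(w_1,v)$ be any vector with $\theta^\top v\le\norm v$. If $w_1\le t_0/\kappa$, then in the second component $Z^\top w\le t_0$ whenever $G^\top v\le0$. Thus $\Lcal(w)\ge\kappa\ell(0)/4$. If $w_1>t_0/\kappa$, then in the third component $Z^\top w\le-bw_1$ whenever $G^\top v\le-\norm v$, which has probability at least $\frac17$. Thus $\Lcal(w)\ge\gamma pbw_1/7\ge\gamma t_0\kappa/7$. In either case $\Lcal(w)\ge c_2\kappa$, and so $\Ecal(w)\ge c_2\kappa/2$.

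\emph{The sample does not reveal $\theta$.} Let $Q_\theta$ be the distribution of the sample, and $Q$ the same with $\theta$ replaced by $0$. Convexity of the KL divergence gives $\mathrm{KL}(Q_\theta\|Q)\le npA^2/2$. Write $\wh=(\wh_1,\widehat v)$. By Lemma~\ref{lem:fano} with $t=1$, for some $\theta$,
\[
Q_\theta\{\theta^\top\widehat v>\norm{\widehat v}\}\le A^4e^{-A^2}+\frac{2A^2\log2}{m}\le\frac12 .
\]
For this $\theta$, we have $\Ecal(\wh)\ge c_2\kappa/2$ with probability at least $\frac12>\delta$.\qed

\end{document}
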